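\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lem}[Prop]{Lemma}
\newcommand{\cqfd}{\hfill $\square$}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{{\rm E}}
\newcommand{\Pp}{{\rm P}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Xb}{{\bf X}}
\newcommand{\xb}{{\bf x}}
\newcommand{\ab}{{\bf a}}
\newcommand{\hb}{{\bf h}}
\newcommand{\Kb}{{\bf K}}
\newcommand{\Wb}{{\bf W}}
\newcommand{\Yb}{{\bf Y}}
\newcommand{\thetab}{{\pmb\theta}}
\newcommand{\xib}{{\pmb\xi}}
\newcommand{\zetab}{{\pmb\zeta}}
\newcommand{\Sigb}{{\pmb\Sigma}}
\newcommand{\Pib}{{\pmb\Pi}}
\newcommand{\tr}{^{\top}}

\begin{document}

\title{Gaussian approximation and optimal one- and multi-sample tests for the Fisher-von Mises-Langevin concentration in arbitrary dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
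Ley and Verdebout (2014) derived the local powers of optimal tests for the concentration $\kappa$ of Fisher-von Mises-Langevin (FvML) distributions from a local asymptotic normality property. They kept fixed the dimension $k$, the value $\kappa>0$ and the number of samples. We remove these three restrictions. Let $N\geq k$ be the expectation of the Rayleigh statistic. For every sample size $n\geq2$, every $k\geq2$ and every $\kappa\geq0$, an explicit transform of the resultant length is within total variation distance $C/\sqrt N$ of a unit-variance normal law, where $C$ is an absolute constant. The concentration model with unknown location is locally asymptotically normal if and only if $N\to\infty$. We obtain a one-sample test that is maximin up to $O(N^{-1/2})$, its whole power function to the same accuracy, and the range of validity of the classical score test. We also give a homogeneity test with an explicit asymptotic power function, for any number of samples of arbitrarily unequal sizes. It is asymptotically maximin outside a shrinking neighbourhood of uniformity.
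\end{abstract}

\section{Introduction}

Directional statistics deals with observations on the unit sphere $\mathcal S^{k-1}$ of $\R^k$. Its traditional applications, surveyed in Mardia and Jupp (2000), have $k=2$ or $k=3$. In text mining and genetics, however, $k$ may far exceed the sample size, and the data may come in many small groups.

The reference model in both situations is the \emph{Fisher-von Mises-Langevin} (FvML) distribution. Its density with respect to the uniform probability measure is
$$
\xb\mapsto\frac{\exp(\kappa\,\xb\tr\thetab)}{M(\kappa)},\qquad M(\kappa):=\Gamma(k/2)(2/\kappa)^{k/2-1}I_{k/2-1}(\kappa),
$$
where $\thetab\in\mathcal S^{k-1}$ is the location, $\kappa\geq0$ is the concentration, $I_\nu$ is the modified Bessel function and $M(0)=1$. We are interested in $\kappa$ when $\thetab$ is unknown.

Ley and Verdebout (2014) proved that, for fixed $k$ and $\kappa>0$, this model has the \emph{Uniform Local Asymptotic Normality} (ULAN) property. They deduced the local powers and the optimality of the score tests of Watamori and Jupp (2005), for one sample and for a fixed number of samples of comparable sizes. Later work lets $n$ and $k$ diverge together. Cutting \emph{et al.} (2017b) gave concentration tests that keep their level in that framework. Cutting \emph{et al.} (2017a), the closest predecessor of our results, proved local asymptotic normality of the rotation-invariant model at $\kappa=0$ (their Theorem 4.2), and weak convergence of the standardized Rayleigh statistic under rotationally symmetric alternatives (their Theorem 5.1). Paindaveine and Verdebout (2020), who test a specified location, obtained joint expansions in location and concentration in particular regimes, such as $\kappa\asymp k/\sqrt n$ with $k=o(n^2)$. To our knowledge, optimal inference on a general $\kappa$ in growing dimension has not been settled, nor has the comparison of a growing number of concentrations.

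Our aim is to treat all these regimes at once. They turn out to be governed by one number, the expectation $N$ of the Rayleigh statistic. We replace the concentration part of the ULAN property by a finite-sample Gaussian approximation with error $C/\sqrt N$, which is not restricted to local alternatives. We also show that ULAN fails when $N$ stays bounded. The condition $N\to\infty$ covers the classical setting, weak concentrations $\kappa\gg n^{-1/2}$ in fixed dimension, and every sequence with $k\to\infty$, even with $n=2$. The main tool is Stein's method, for which we construct an explicit Stein kernel of the FvML law.

Section~\ref{ULANsec} contains the Gaussian approximation and the characterization of ULAN. Sections~\ref{onesamp} and~\ref{multisamp} treat the one-sample and multi-sample problems. The longer proofs are in the appendix.

\section{Gaussian approximation and the ULAN property of the concentration model}\label{ULANsec}

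Let $\Xb_1,\ldots,\Xb_n$ be i.i.d.\ FvML with joint law $\Pp_{\kappa,\thetab}$, where $n,k\geq2$. Limits are taken along arbitrary sequences of $(n,k,\kappa)$, whose index we suppress. The symbols $\lesssim$ and $\asymp$ hide constants that depend at most on the order of a derivative or of a moment.

The law of the resultant length $R:=\|\sum_i\Xb_i\|$ does not depend on $\thetab$. As in Schou (1978) and Cutting \emph{et al.} (2017a), we eliminate $\thetab$ by invariance. The average $\bar\Pp_\kappa$ of $\Pp_{\kappa,\thetab}$ over uniformly distributed $\thetab$ satisfies
\begin{equation}\label{LR}
{\rm d}\bar\Pp_\kappa/{\rm d}\bar\Pp_0=M(\kappa R)/M(\kappa)^n .
\end{equation}
We call $\{\bar\Pp_\kappa:\kappa\geq0\}$ the \emph{concentration model}. In this model $R$ is sufficient. Put
$$A:=M'/M,\qquad D:=A',\qquad B:=A/\kappa\quad(B(0)=1/k).$$
Since $A$ is nonnegative and increasing, (\ref{LR}) has monotone likelihood ratio in $R$. It is classical that $\E\Xb_1=A\thetab$ and that $\Xb_1$ has covariance matrix $\Sigb=D\thetab\thetab\tr+B({\bf I}-\thetab\thetab\tr)$.

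We use $\rho:=A(\kappa)^2\in[0,1)$ as an equivalent parameter. It has the well-known unbiased estimator (see, e.g., Jabbar \emph{et al.} 2026)
\begin{equation}\label{Hoef}
U:=\frac{R^2-n}{n(n-1)}=\rho+\frac{2A}{n}\sum_i\thetab\tr\xib_i+\frac1{n(n-1)}\sum_{i\neq j}\xib_i\tr\xib_j,
\end{equation}
where $\xib_i:=\Xb_i-A\thetab$. The variance of $U$ is
$$v(\rho)=\sigma(\rho)^2:=\frac{4\rho D}{n}+\frac{2\{D^2+(k-1)B^2\}}{n(n-1)},$$
and the expectation of the Rayleigh statistic $kR^2/n$ is
$$N=N(\rho):=k\{1+(n-1)\rho\}.$$
Finally, with $y_+:=\max(y,0)$, define
$$G(x):=\int_0^x\frac{dy}{\sigma(y_+)}\quad(x<1),\qquad Z:=G(U),\qquad g(\kappa):=G(\rho),\qquad T:=\frac{U-\rho}{\sigma(\rho)}.$$
The statistic $Z$ involves no unknown parameter.

\begin{Prop}\label{main}
(i) There is an absolute constant $C$ such that, under $\Pp_{\kappa,\thetab}$, for all $n\geq2$, $k\geq2$, $\kappa\geq0$ and $\thetab$,
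$$d_{\rm TV}\big(T,\Nc(0,1)\big)+d_{\rm TV}\big(Z,\Nc(g(\kappa),1)\big)\leq C/\sqrt N .$$

(ii) Let $N\to\infty$. Let $h$ be any bounded sequence with $\tilde\rho:=\rho+\sigma(\rho)h\in[0,1)$, and let $\tilde\kappa$ correspond to $\tilde\rho$. Then, under $\bar\Pp_\kappa$,
$$\log\frac{{\rm d}\bar\Pp_{\tilde\kappa}}{{\rm d}\bar\Pp_\kappa}=hT-\frac{h^2}2+o_{\rm P}(1)\qquad\mbox{and}\qquad T\stackrel{\mathcal D}\to\Nc(0,1).$$

(iii) Conversely, suppose that for some sequence $\tilde\kappa$ and some constant $h\neq0$ this log-likelihood ratio converges in law under $\bar\Pp_\kappa$ to $\Nc(-h^2/2,h^2)$. Then $N\to\infty$.
\end{Prop}

By (i) and sufficiency, the model restricted to $\kappa\geq\kappa_0$ is within Le Cam distance $C/\sqrt{N(\rho_0)}$ of the Gaussian shift $\{\Nc(g(\kappa),1):\kappa\geq\kappa_0\}$, where $\rho_0:=A(\kappa_0)^2$. In particular, the entire model is within $C/\sqrt k$ of a Gaussian shift. Approximate variance-stabilizing transformations are classical for $k=2,3$ (Mardia and Jupp 2000). The point of (i) is its uniformity.

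The exponent in (i) cannot be improved. For fixed $n,k$ and $\kappa\to\infty$ we have $N\to nk$, and $2\kappa(n-R)$ tends in law to $\chi^2_f$ with $f=(n-1)(k-1)$ (Mardia and Jupp 2000). Hence $\Pp(Z>g(\kappa))\to\Pp(\chi^2_f<f)$, which exceeds $1/2$ by a quantity of order $f^{-1/2}$.

The information for $\kappa$ in the Gaussian shift is, for $\kappa>0$,
\begin{equation}\label{info}
g'(\kappa)^2=nD\left\{1+\frac{D^2+(k-1)B^2}{2(n-1)\rho D}\right\}^{-1},
\end{equation}
whereas it is $nD$ when $\thetab$ is known. By Lemma~\ref{orders} below, the ratio of the two tends to one if and only if $n\rho\to\infty$. So the absence of a cost for not knowing $\thetab$, found by Ley and Verdebout (2014), extends exactly to that range.

The proof uses two lemmas, established in the appendix. Write $\Xb=\Xb_1$, $\xib=\xib_1$, $t=\thetab\tr\Xb$, and
$$L:=k+\kappa,\qquad\varepsilon:=N^{-1/2},\qquad d:=\rho+\frac1{n-1}.$$

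\begin{Lem}\label{orders}
(a) $B\asymp1/L$, $D\asymp k/L^2$, $D\leq B$ and $1-\rho\asymp k/L$. Moreover $|\partial_\rho^rB|\lesssim B(1-\rho)^{-r}$ and $|\partial_\rho^rD|\lesssim D(1-\rho)^{-r}$ for $r\geq1$.

(b) $\sigma\asymp\sqrt N/(nL)\asymp\varepsilon d(1-\rho)$. For $r=1,2,3$, $|v^{(r)}|\lesssim(1-\rho)^{2-r}/(nk)$ and $\sigma^r|v^{(r)}|/v\lesssim\varepsilon^r$.

(c) Put $\gamma:=v'(\rho)/\sigma(\rho)$, so that $|\gamma|\lesssim\varepsilon$. Whenever $\tilde\rho=\rho+\sigma(\rho) h\in[0,1)$,
$$|v(\tilde\rho)/v(\rho)-1-\gamma h|\lesssim\varepsilon^2h^2,\qquad|N(\tilde\rho)/N(\rho)-1|\lesssim\varepsilon|h|.$$

(d) For $r\geq2$ and $\ab\in\R^k$, $\|t-A\|_{L^r}\lesssim\sqrt D$, $\|\ab\tr\xib\|_{L^r}\lesssim\|\ab\|/\sqrt L$ and $\|T\|_{L^r}\lesssim1$.
\end{Lem}

\begin{Lem}\label{kernel}
There is a bounded random matrix $\Kb=\Kb(\Xb)$ such that
\begin{equation}\label{stein}
\E[\ab\tr\xib\,f(\Xb)]=\E[\nabla f(\Xb)\tr\Kb\ab]\qquad\mbox{for all }\ab\in\R^k,\ f\in C^1(\R^k).
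\end{equation}
It satisfies $\E\Kb=\Sigb$ and
$$\E\|\Kb\|_F^2\lesssim\frac k{L^2},\qquad\E\|\Kb\thetab\|^2+\E\|\Kb\tr\thetab\|^2\lesssim\frac k{L^3},\qquad\Var(\thetab\tr\Kb\thetab)+\Var(\xib_2\tr\Kb\xib_2)\lesssim\frac k{L^4}.$$
\end{Lem}

\noindent{\bf Proof of Proposition \ref{main}.} (i) We use the following standard bound (Stein 1986, Cacoullos \emph{et al.} 1994, Chatterjee 2009): if $\E[Tf(T)]=\E[\tau f'(T)]$ for all $f\in C^1$ with bounded derivative, then $d_{\rm TV}(T,\Nc(0,1))\leq2\E|\tau-1|$.

Let $\Wb_i:=\sum_{j\neq i}\xib_j$ and $\Kb_i:=\Kb(\Xb_i)$. By (\ref{Hoef}),
$$R^2-\E R^2=\sum_i\xib_i\tr\{\Wb_i+2(n-1)A\thetab\}.$$
On the sphere, $R^2$ is an affine function of $\Xb_i$ with gradient $2\{\Wb_i+(n-1)A\thetab\}$. Applying (\ref{stein}) to each $\Xb_i$, given the others, yields $\E[(R^2-\E R^2)f(R^2)]=\E[\Gamma f'(R^2)]$, where $\Gamma=2(S_1+S_2+S_3)$ and
$$S_1=\sum_i\Wb_i\tr\Kb_i\Wb_i,\quad S_2=(n-1)A\sum_{i\neq j}\xib_j\tr{\bf z}_i,\quad S_3=2(n-1)^2\rho\sum_i\thetab\tr\Kb_i\thetab,$$
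with ${\bf z}_i:=(2\Kb_i+\Kb_i\tr)\thetab$. In particular $\E\Gamma=\Var R^2\asymp n^2N/L^2$.

In $\Wb_1\tr\Kb_1\Wb_1=\sum_{j,l\geq2}\xib_j\tr\Kb_1\xib_l$, the sum of the diagonal terms has variance $\lesssim n^2k/L^4$, by Lemma~\ref{kernel} and the triangle inequality. Since $\Sigb\leq B{\bf I}$, the sum of the other terms has second moment at most $2n^2B^2\E\|\Kb\|_F^2\lesssim n^2k/L^4$. Hence $\Var S_1\lesssim n^4k/L^4$. Splitting ${\bf z}_i$ into its mean $3D\thetab$ and a centred part gives
$$\Var S_2\lesssim n^2\rho\,(n^3D^3+n^2Bk/L^3)\lesssim n^5\rho k/L^4.$$
By independence, $\Var S_3\lesssim n^5\rho^2k/L^4$. Thus $\Var\,\Gamma\lesssim n^4N/L^4\asymp(\E\Gamma)^2/N$. Taking $\tau=\Gamma/\E\Gamma$ proves the bound for $T$.

Next, $Z-g(\kappa)=\psi(T)$ with $\psi(y):=G(\rho+\sigma y)-G(\rho)$ and $\sigma=\sigma(\rho)$. As $\sigma(x)\lesssim1-x$, the map $\psi$ is an increasing $C^1$ bijection from $(-\infty,(1-\rho)/\sigma)$ onto $\R$. By Lemma~\ref{orders}(b,c), there is an absolute $c_0>0$ such that, for $|y|\leq c_0/\varepsilon$, $\psi(y)$ is defined and
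\begin{equation}\label{psi}
|\psi'(y)-1|\lesssim\varepsilon|y|,\qquad 1/2\leq\psi'(y)\leq2,\qquad|\psi(y)-y|\lesssim\varepsilon y^2.
\end{equation}
Let $Y$ be standard normal, with density $\varphi$. On this range, the density $\varphi(\psi)\psi'$ of $\psi^{-1}(Y)$ differs from $\varphi$ by $\lesssim\varepsilon(|y|+|y|^3)e^{-y^2/8}$. Therefore
$$d_{\rm TV}(\psi^{-1}(Y),Y)\lesssim\varepsilon+\Pp(|Y|>c_0/\varepsilon)\lesssim\varepsilon,$$
and $d_{\rm TV}(\psi(T),Y)=d_{\rm TV}(T,\psi^{-1}(Y))\lesssim\varepsilon$.

(ii) By Lemma~\ref{orders}(c), $N(\tilde\rho)\to\infty$. By (i), the laws of the sufficient statistic $\psi(T)$ under $\kappa$ and $\tilde\kappa$ are within $o(1)$ in total variation of $\Nc(0,1)$ and $\Nc(\psi(h),1)$. Convergence of densities in $L^1$ implies convergence in probability of their ratios. So the log-likelihood ratio is $\psi(h)\psi(T)-\psi(h)^2/2+o_{\rm P}(1)$, and (\ref{psi}) gives the claim.

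(iii) Suppose that $N$ is bounded along a subsequence. We may assume that $k$ and the sign of $\tilde\kappa-\kappa$ are constant, and that either $n\to\infty$ or $n$ is constant. By Le Cam's first lemma, $\bar\Pp_\kappa$ and $\bar\Pp_{\tilde\kappa}$ are mutually contiguous. The log-likelihood ratio is monotone in $R\in[0,n]$. We show that its value at one endpoint stays bounded. It is then bounded on one side, which excludes a nondegenerate normal limit.

Let $n\to\infty$. The statistic $kR^2/n$ is tight under $\kappa$, hence under $\tilde\kappa$. Under $\tilde\kappa$ it has mean $N(\tilde\rho)$ and variance $\lesssim N(\tilde\rho)$, so $N(\tilde\rho)$ is bounded. Thus $n\kappa^2$ and $n\tilde\kappa^2$ are bounded. As $0\leq\log M(\kappa)\leq\kappa^2/(2k)$, the value at $R=0$ is bounded.

Let $n$ be constant. Under any parameter value, $(1-U)/(1-\rho)$ is nonnegative with mean one and bounded variance. The Markov and Paley--Zygmund inequalities and mutual contiguity then show that $(1-\tilde\rho)/(1-\rho)$ stays away from $0$ and $\infty$. So does $(k+\tilde\kappa)/(k+\kappa)$. The value at $R=n$ is $n\int_\kappa^{\tilde\kappa}\{A(ns)-A(s)\}ds$, which is bounded because $0\leq A(ns)-A(s)\leq1-A(s)\lesssim k/(k+s)$. \cqfd

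\section{One-sample tests on the concentration}\label{onesamp}

We now test $\mathcal H_0:\kappa=\kappa_0$ with $\thetab$ unspecified. Put $N_0:=N(\rho_0)$ and $z_\alpha:=\Phi^{-1}(1-\alpha)$. Let
$$\pi_\nu(\lambda):=\Pp\big(\chi^2_\nu(\lambda)>\chi^2_{\nu;1-\alpha}\big)$$
be the power of the level-$\alpha$ chi-square test with $\nu$ degrees of freedom at non-centrality $\lambda$.

\subsection{A maximin test in every dimension}

Let $\phi_{\kappa_0}$ reject when $(Z-g(\kappa_0))^2>\chi^2_{1;1-\alpha}$. The competitors $\phi$ below need not be invariant.

\begin{Prop}\label{one}
Let $\phi$ be any test with $\sup_\thetab\E_{\kappa_0,\thetab}\phi\leq\alpha$, and write $\Delta(\kappa):=g(\kappa)-g(\kappa_0)$. There is a constant $C_\alpha$, depending only on $\alpha$, such that for all $n,k\geq2$ and $\kappa_0\geq0$:
\begin{itemize}
\item[(i)] $|\E_{\kappa,\thetab}\phi_{\kappa_0}-\pi_1(\Delta(\kappa)^2)|\leq C_\alpha/\sqrt{N_0}$ for all $\kappa\geq0$ and all $\thetab$;
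\item[(ii)] $\inf\{\E_{\kappa,\thetab}\phi:|\Delta(\kappa)|=\delta,\ \thetab\in\mathcal S^{k-1}\}\leq\pi_1(\delta^2)+C_\alpha/\sqrt{N_0}$ for $0<\delta\leq g(\kappa_0)$;
\item[(iii)] $\inf_\thetab\E_{\kappa,\thetab}\phi\leq\Phi(\Delta(\kappa)-z_\alpha)+C_\alpha/\sqrt{N_0}$ for $\kappa\geq\kappa_0$. For these $\kappa$, the test rejecting when $Z-g(\kappa_0)>z_\alpha$ has power within $C_\alpha/\sqrt{N_0}$ of $\Phi(\Delta(\kappa)-z_\alpha)$.
\end{itemize}
\end{Prop}

The proof is in the appendix. The restriction $\delta\leq g(\kappa_0)$ only says that there are alternatives on both sides. For fixed $k$ and $\kappa_0>0$, (\ref{info}) gives $\Delta(\kappa_0+c/\sqrt n)^2\to D(\kappa_0)c^2$. This is the non-centrality parameter of Ley and Verdebout (2014).

\subsection{The score test and the Rayleigh test}

The score test of Watamori and Jupp (2005) rejects when $(R-nA(\kappa_0))^2/(nD(\kappa_0))>\chi^2_{1;1-\alpha}$. It is valid in only part of the Gaussian regime.

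\begin{Prop}\label{WJ}
Let $N_0\to\infty$. The size of the score test tends to $\alpha$ if and only if $n\rho_0/k\to\infty$. It tends to one if $n\rho_0/k\to0$.
\end{Prop}

For a fixed $\kappa_0>0$, for instance, the score test needs $k=o(n^{1/3})$, while $\phi_{\kappa_0}$ needs no condition on $k$.

For $\kappa_0=0$, the test in Proposition~\ref{one}(iii) is the high-dimensional Rayleigh test. If $k\to\infty$ and $\kappa=c\,k^{3/4}\{n(n-1)\}^{-1/4}$, then $\Delta(\kappa)\to c^2/\sqrt2$. We thus recover the optimal power found by Cutting \emph{et al.} (2017a). When $\kappa_0=0$ and $k$ is fixed, $N_0$ is bounded. The $\chi^2_k$ power formula of Ley and Verdebout (2014) then applies, and by Proposition~\ref{main}(iii) the concentration model has no Gaussian shift limit there.

\section{Multi-sample tests for equal concentrations}\label{multisamp}

Consider $m\geq2$ independent FvML samples on $\mathcal S^{k-1}$, with sizes $n_i\geq2$, concentrations $\kappa_i\geq0$ and unrelated locations $\thetab_i$. We test $\mathcal H_0^{\rm Hom}:\kappa_1=\cdots=\kappa_m$. All these quantities, including $m$, may vary along the sequence. Let $\rho_i:=A(\kappa_i)^2$, and let $U_i$, $v_i(\cdot)$, $\sigma_i(\cdot)$ and $N_i(\cdot)$ refer to sample $i$.

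Applying Proposition~\ref{main}(i) to each sample gives an error that grows with $m$. To avoid any restriction on $m$, we need an efficient pooled estimator and a bias correction. For $u_i\in[-1/(n_i-1),1)$, let $\varrho(u_1,\ldots,u_m)$ be the smallest $x\in[0,1)$ such that
\begin{equation}\label{pool}
\sum_in_i\,\frac{1+(n_i-1)u_i}{1+(n_i-1)x}\leq\sum_in_i .
\end{equation}
Put $\hat\rho:=\varrho(U_1,\ldots,U_m)$ and $\rho_*:=\varrho(\rho_1,\ldots,\rho_m)$. Equality holds in (\ref{pool}) for $\rho_*$, which under $\mathcal H_0^{\rm Hom}$ is the common value of the $\rho_i$. The test $\phi_{\rm Hom}$ rejects when
$$Q:=\min_{y\in\R}\sum_i\frac{(U_i-y)^2}{v_i(\hat\rho)}-\sum_i\frac{v_i'(\hat\rho)}{v_i(\hat\rho)}(U_i-\hat\rho)>\chi^2_{m-1;1-\alpha}.$$
The first term is a statistic of Cochran's type. The second compensates for the dependence of the variances on the means. It is modelled on the correction of Zelterman (1987) for sparse multinomials; see also Park (2017) on Cochran's test for many binomial samples. Define
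$$\lambda:=\min_{y\in\R}\sum_i\frac{(\rho_i-y)^2}{v_i(\rho_*)},\qquad N_*:=\min_iN_i(\rho_*).$$

\begin{Prop}\label{multi}
(i) Along any sequence with $N_*\to\infty$,
$$\E\,\phi_{\rm Hom}-\pi_{m-1}(\lambda)\to0 .$$
In particular, the rejection probability tends to $\alpha$ under $\mathcal H_0^{\rm Hom}$.

(ii) Let $\rho_0$ be a sequence with $\min_iN_i(\rho_0)\to\infty$ and $\sqrt k\,\rho_0\min_in_i\to\infty$, and let $\lambda_0/\sqrt m$ stay away from $0$ and $\infty$. Let $\mathcal A$ be the set of parameters $(\kappa_i,\thetab_i)_{i\leq m}$ such that
$$\lambda\geq\lambda_0,\qquad\sum_i\frac{(\rho_i-\rho_0)^2}{v_i(\rho_0)}\leq2\lambda_0,\qquad N_*\geq\frac12\min_iN_i(\rho_0).$$
Let $\phi$ be any tests whose rejection probability at $\rho_1=\cdots=\rho_m=\rho_0$ is at most $\alpha+o(1)$, uniformly in the locations. Then
$$\inf_{\mathcal A}\E\,\phi\leq\pi_{m-1}(\lambda_0)+o(1).$$
By (i), $\phi_{\rm Hom}$ attains this bound, so it is locally and asymptotically maximin.
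\end{Prop}

The proof is in the appendix. Part (i) is not limited to local alternatives. Since $N_*\geq k$, it holds as $k\to\infty$ uniformly over all $m$, all sample sizes and all parameters. The second condition on $\rho_0$ in (ii) excludes only null values at which the smallest sample is, in the concentration model, contiguous to a uniform sample. The boundary $\kappa=0$ is then visible, and we claim validity and the power formula but not optimality.

Finally, fix $k$, $m$ and $\kappa>0$, and let $n_i/\sum_jn_j\to r_i>0$ and $\kappa_i=\kappa+c_i/\sqrt{n_i}$ with $n_i\to\infty$. Then
$$\lambda\to D(\kappa)\Big[\sum_ic_i^2-\Big(\sum_i\sqrt{r_i}\,c_i\Big)^2\Big],$$
which gives back the multi-sample power of Ley and Verdebout (2014).

\appendix
\section{Appendix: Proofs}

The density $p$ of $t$ is proportional to $e^{\kappa t}(1-t^2)^{(k-3)/2}$. With $q(t):=(k-1)t-\kappa(1-t^2)$ we have $((1-t^2)p)'=-qp$. Hence
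\begin{equation}\label{ibp}
\E[(1-t^2)f'(t)]=\E[q(t)f(t)],\qquad f\in C^1[-1,1].
\end{equation}

\noindent{\bf Proof of Lemma \ref{orders}.} (a) The Bessel recurrence gives $1/B=k+\kappa I_{k/2+1}/I_{k/2}\in[k,L]$. Also $B\leq1/\kappa$, so $B\asymp1/L$. By (\ref{ibp}), and since $q$ is $(k-1+2\kappa)$-Lipschitz,
$$(k-1)B=\E(1-t^2)={\rm Cov}(q(t),t)\leq(k-1+2\kappa)D.$$
Thus $D\gtrsim k/L^2$.

Let $j_{\nu,l}$ be the $l$th positive zero of $J_\nu$, and $j_l:=j_{k/2-1,l}$. We use the following facts (Watson 1944, Chapter XV). One has $M(z)=\prod_l(1+z^2/j_l^2)$. For $\nu>-1$, $j_{\nu,l}$ increases with $\nu$ and $j_{\nu+1,l}<j_{\nu,l+1}$. For $\nu\geq0$, $j_{\nu,1}>\max(\nu,2)$. With $u:=\kappa^2$, it follows that
\begin{equation}\label{ML}
A=\sum_l\Big(\frac1{\kappa+{\rm i}j_l}+\frac1{\kappa-{\rm i}j_l}\Big),\qquad B=\sum_l\frac2{u+j_l^2},\qquad u+j_1^2\gtrsim L^2.
\end{equation}
Hence $|\partial_u^rB|\lesssim L^{-1-2r}$, $D=B+2u\partial_uB\leq B$, and $|A^{(r)}|\lesssim L^{-r}$ for $r\geq1$. We claim that in fact
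\begin{equation}\label{cum}
|A^{(r)}(\kappa)|\lesssim k/L^{r+1},\qquad r\geq1.
\end{equation}
Only $\kappa\geq k$ needs proof. Since $j_{-1/2,l}=(l-\frac12)\pi$, the facts above give $(l-\frac12)\pi\leq j_l\leq(l+k-\frac12)\pi$. So $J(x):=\#\{l:j_l\leq x\}$ satisfies $|J(x)-x/\pi|\lesssim k$. For complex $z$ with $|z-\kappa|\leq\kappa/2$, integration by parts gives
$$A(z)-1=\int_0^\infty\frac{4zx}{(z^2+x^2)^2}\Big(J(x)-\frac x\pi\Big)dx .$$
There $|z^2+x^2|\gtrsim\kappa^2+x^2$, so $|A(z)-1|\lesssim k/\kappa$. Cauchy's estimates yield (\ref{cum}).

Thus $D\asymp k/L^2$ and $1-\rho={\rm trace}\,\Sigb\asymp k/L$. Also $|\partial_u^rD|\lesssim DL^{-2r}$: use $D=B+2u\partial_uB$ if $\kappa\leq k$, and (\ref{cum}) with $\partial_u=(2\kappa)^{-1}\partial_\kappa$ otherwise. Since $\partial_\rho=(BD)^{-1}\partial_u$, each derivative in $\rho$ costs a factor $\lesssim(BDL^2)^{-1}\asymp(1-\rho)^{-1}$.

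(b) Insert (a) in the formula for $v$, and use $N=k(n-1)d\leq nk$.

(c) Apply Taylor's formula, with $|v''|\lesssim1/(nk)\leq\varepsilon^2$ on all of $[0,1)$. Also $N(\tilde\rho)/N(\rho)-1=\sigma h/d$.

(d) For $r\geq2$ the $r$th cumulant of $t$ is $A^{(r-1)}$, which is $O(D^{r/2})$ by (\ref{cum}). This gives the first bound, and also $\|1-t^2\|_{L^r}\lesssim k/L$. Write $\xib=(t-A)\thetab+\sqrt{1-t^2}\,{\bf S}$, where ${\bf S}$ is independent of $t$ and uniform on the unit sphere of $\thetab^\perp$. Since $\|\ab\tr{\bf S}\|_{L^r}\lesssim\|\ab\|/\sqrt k$, we get the second bound and $\|\xib_1\tr\xib_2\|_{L^r}\lesssim\sqrt k/L$. By Burkholder's inequality, martingale differences satisfy $\|\sum_i\Delta_i\|_{L^r}^2\lesssim\sum_i\|\Delta_i\|^2_{L^r}$. Apply this once to the single sum in (\ref{Hoef}) and twice to the double sum. The result is $\|U-\rho\|_{L^r}^2\lesssim\rho D/n+k/(nL)^2\lesssim v$. \cqfd

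\medskip

\noindent{\bf Proof of Lemma \ref{kernel}.} For a smooth tangent field ${\bf V}$, the divergence theorem on the sphere gives $\E[{\bf V}\tr\nabla f]=\E[\delta({\bf V})f]$, where $\delta({\bf V}):=-{\rm div}\,{\bf V}-\kappa\thetab\tr{\bf V}$. Note that $\delta(b(t){\bf V})=b\,\delta({\bf V})-b'\,\thetab\tr{\bf V}$.

For $\ab\perp\thetab$, the fields ${\bf F}:=\ab-(\ab\tr\xb)\xb$ and ${\bf J}:=t\ab-(\ab\tr\xb)\thetab$ have divergences $-(k-1)\ab\tr\xb$ and $0$. Hence
$$\delta({\bf F}+b{\bf J})=(k-1+\kappa t+\kappa b+b')\,\ab\tr\xb .$$
Take $b(t):=1-t+\int_0^{1+t}e^{-\kappa s}ds$. Then $0\leq b\leq2$, $|b'|\leq1$ and $\kappa b+b'=\kappa(1-t)$, so the right-hand side is $(L-1)\ab\tr\xb$.

For the direction $\thetab$, we have $\delta(w(t)(\thetab-t\xb))=qw-(1-t^2)w'$. This equals $t-A$ for
$$w(t):=\frac1{(1-t^2)p(t)}\int_t^1(s-A)p(s)\,ds .$$
The substitution $s=1-(1-t)y$ shows that $w$ is smooth at $t=1$. The same holds at $t=-1$, because $\E(t-A)=0$. With ${\bf P}:={\bf I}-\thetab\thetab\tr$, identity (\ref{stein}) therefore holds for
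$$\Kb:=\beta(t){\bf P}-\frac{(\Xb+b\thetab)({\bf P}\Xb)\tr}{L-1}+w\,(\thetab-t\Xb)\thetab\tr,\qquad\beta(t):=\frac{1+tb(t)}{L-1}.$$
Linear functions $f$ give $\E\Kb=\Sigb$.

We control $w$ by an energy estimate of Brascamp--Lieb type. Write $w=c+\omega$, with $c:=(k-1+2\kappa A)^{-1}\lesssim1/L$. Since $\E q(t)=0$, we have $q=c^{-1}(t-A)+\kappa\{(t-A)^2-D\}$. Thus
$$qw-(1-t^2)w'-cq=q\omega-(1-t^2)\omega'=r:=-c\kappa\{(t-A)^2-D\},$$
and $\E r^2\lesssim D^2$ by Lemma~\ref{orders}(d). Factor $q=(t-t_0)\ell(t)$ with $t_0\in(-1,1)$. The function $\ell$ is affine with slope $\kappa$, so $\ell\geq\ell(-1)\geq(k-1)/2$ on $[-1,1]$. Applying (\ref{ibp}) to $f=(t-t_0)\omega^2$ gives
$$\E[(1-t^2)\omega^2]=\E\big[2r(t-t_0)\omega-\ell\,(t-t_0)^2\omega^2\big]\leq\E[r^2/\ell]\lesssim k/L^4 .$$
It follows that $\thetab\tr\Kb\thetab=(c+\omega)(1-t^2)$ has variance $\lesssim c^2D+k/L^4\lesssim k/L^4$. It also follows that $\E\|\Kb\thetab\|^2=\E[w^2(1-t^2)]\lesssim k/L^3$. The same bound holds for $\Kb\tr\thetab=w(1-t^2)\thetab-(t+b){\bf P}\Xb/(L-1)$.

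Finally, $\Kb-\beta{\bf I}$ is a sum of three matrices ${\bf y}{\bf z}\tr$ with $\E[\|{\bf y}\|^2\|{\bf z}\|^2]\lesssim L^{-2}$. Hence $\E\|\Kb\|_F^2\lesssim k/L^2$. By Lemma~\ref{orders}(d), applied given $\Xb$, we also have $\E(\xib_2\tr(\Kb-\beta{\bf I})\xib_2)^2\lesssim L^{-4}$. The remaining term $\beta(t)\|\xib_2\|^2$ is a product of independent factors, with $|\beta|+|\beta'|\lesssim1/L$ and $\|\xib_2\|^2=1+\rho-2A\thetab\tr\Xb_2$. Its variance is therefore $\lesssim D/L^2\asymp k/L^4$. \cqfd

\medskip

\noindent{\bf Proof of Proposition \ref{one}.} Put $\varepsilon:=N_0^{-1/2}$. If $N(\rho)\leq N_0/2$, then Lemma~\ref{orders}(c) and (\ref{psi}), both at $\rho_0$, give $-\Delta(\kappa)\gtrsim1/\varepsilon$. Thus $\pi_1(\Delta(\kappa)^2)\geq1-C_\alpha\varepsilon$ for such $\kappa$.

For $N(\rho)\geq N_0/2$, (i) follows from Proposition~\ref{main}(i). Otherwise choose $\kappa_1\in(\kappa,\kappa_0)$ at which $N=N_0/2$. By monotone likelihood ratio, the event $Z<g(\kappa_0)-z_{\alpha/2}$ is at least as probable under $\kappa$ as under $\kappa_1$, where its probability is at least $1-C_\alpha\varepsilon$. This proves (i).

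By sufficiency, the power of $\phi$ averaged over $\thetab$ is the power of a test $\bar\phi(Z)$. Under $\Nc(g(\kappa_0),1)$, the test $\alpha\bar\phi/(\alpha+C\varepsilon)$ has level $\alpha$. By the Neyman--Pearson lemma, its average Gaussian power at the shifts $\pm\delta$ is at most $\pi_1(\delta^2)$, and its power at a shift $\Delta\geq0$ is at most $\Phi(\Delta-z_\alpha)$. Proposition~\ref{main}(i) now gives (iii). It gives (ii) when both alternatives have $N\geq N_0/2$. In the remaining case (ii) is trivial by the first paragraph. \cqfd

\medskip

\noindent{\bf Proof of Proposition \ref{WJ}.} We drop the subscript $0$ and put $\mu:=(\E R^2)^{1/2}=(nN/k)^{1/2}$. Since $R^2/\mu^2-1=\sigma T/d=o_{\rm P}(1)$, we have $(R-nA)/\sqrt{nD}=b+cT+o_{\rm P}(1)$, where
$$b=\frac{n(1-\rho)}{(\mu+nA)\sqrt{nD}}\asymp\frac k{\sqrt N},\qquad c^2=\frac{(n-1)v}{4dD}\asymp1 .$$
Moreover $c\to1$ when $n\rho\to\infty$. If $n\rho/k\to\infty$, then $b\to0$ and $c\to1$, so the size tends to $\alpha$. Along a subsequence on which $n\rho/k$ has a finite limit, $N\to\infty$ forces $k\to\infty$. If that limit is zero, then $b\to\infty$ and the size tends to one. If it is positive, then $c\to1$ and $b$ stays away from zero, so the lower limit of the size exceeds $\alpha$. \cqfd

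\medskip

\noindent{\bf Proof of Proposition \ref{multi}(i).} Write $\rho:=\rho_*$. Functions without an argument are evaluated at $\rho$. Put
$$\varepsilon_i:=N_i^{-1/2},\quad\varepsilon:=\max_i\varepsilon_i,\quad d_i:=\rho+\frac1{n_i-1},\quad d:=\min_id_i,\quad w_i:=\frac{n_i}{d_i},$$
$$s:=\Big(\sum_i\frac1{v_i}\Big)^{-1/2},\quad a_i:=\frac s{\sigma_i},\quad h_i:=\frac{\rho_i-\rho}{\sigma_i},\quad T_i:=\frac{U_i-\rho}{\sigma_i},\quad\Pib:={\bf I}-\ab\ab\tr .$$
Then $\varepsilon\to0$, $\|\ab\|=1$ and $\lambda=\|\Pib\hb\|^2$. By Lemma~\ref{orders}(b), $v_i\asymp(1-\rho)^2/(kw_i)$, so $a_i^2\asymp w_i/\sum_jw_j$. Also $s\leq\min_i\sigma_i\lesssim\varepsilon d(1-\rho)$. Equality in (\ref{pool}) reads $\sum_iw_i(\rho_i-\rho)=0$. Hence $\rho$ minimizes $y\mapsto\sum_iw_i(\rho_i-y)^2$, and $\|\hb\|^2\asymp\lambda$.

\smallskip
\emph{Step 1: the pooled estimator.} We show that $\hat\rho-\rho=O_{\rm P}(\delta_0)$ for a deterministic $\delta_0>0$ with
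\begin{equation}\label{d0}
\delta_0\lesssim\varepsilon d(1-\rho),\qquad\delta_0\lesssim s(1+\|\hb\|).
\end{equation}
Let $y_i:=1+(U_i-\rho)/d_i\geq0$, $\Psi:=\sum_iw_i(U_i-\rho)$ and $\hat W:=\sum_iw_iy_i$. At $x=\rho+\delta$, the left side of (\ref{pool}) minus the right side equals $\Psi-\delta\sum_iw_iy_i/(1+\delta/d_i)$. This is decreasing in $\delta>-d$. Checking its sign at $\delta=\pm2|\Psi|/\hat W$ shows that
\begin{equation}\label{root}
|\hat\rho-\rho|\leq2|\Psi|/\hat W\qquad\mbox{whenever }2|\Psi|/\hat W\leq d/2 .
\end{equation}
This is a deterministic statement, valid for any base point $\rho$ and any arguments of $\varrho$.

Let $\bar y_i:=\E y_i$ and $W:=\E\hat W$. Then $\E\Psi=0$ and $\sum_in_i\bar y_i=\sum_in_i$. Lemma~\ref{orders}(b) at $\rho_i$ gives $\Var\,y_i\lesssim\bar y_i/(kn_id_i)$, so
$$\Var\,\Psi\lesssim W/k,\qquad\Var\,\hat W\lesssim W/(kd^2).$$
We claim that $kWd^2\gtrsim N_*$. Since $\rho_i\geq0$, we have $w_i\bar y_i\geq d_i^{-2}$, so $kWd^2\geq k$. This suffices if $N_*\leq2k$. Otherwise all $d_i$ lie in $[\rho,2\rho]$, and $kWd^2\geq k\rho\sum_in_i/2\gtrsim N_*$. The claim shows that $\hat W/W\to1$ in probability and that $\delta_0:=(\Var\,\Psi)^{1/2}/W\lesssim\varepsilon d$. By (\ref{root}), $\hat\rho-\rho=O_{\rm P}(\delta_0)$.

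To prove (\ref{d0}), suppose first that $W\geq\sum_iw_i/4$. Lemma~\ref{orders}(c) gives $v_i(\rho_i)\lesssim v_i+\varepsilon^2(\rho_i-\rho)^2$, so
$$\delta_0\lesssim s+\varepsilon\,\frac{\sum_iw_i|\rho_i-\rho|}{\sum_iw_i}.$$
The fraction is $\lesssim s\sum_ia_i|h_i|\leq s\|\hb\|$. It is also at most $2\min(\rho,1-\rho)$, being the mean absolute deviation of a law on $[0,1]$ with mean $\rho$. This gives (\ref{d0}).

Suppose now that $W<\sum_iw_i/4$. As $W\geq(d/\max_id_i)\sum_iw_i$, we must have $\rho<1/2$, and the first bound in (\ref{d0}) follows from $\delta_0\lesssim\varepsilon d$. The indices with $\bar y_i<1/2$ carry at least half of $\sum_iw_i$, and they satisfy $|\rho_i-\rho|\geq d/2$. Hence $s\|\hb\|\gtrsim d\gtrsim\delta_0$, which is the second bound.

\smallskip
\emph{Step 2: expansion of $Q$.} Put $\Lambda:=\sqrt m+\|\hb\|^2$ and $e_i:=\varepsilon_i\delta_0/\sigma_i\asymp\delta_0/(d_i(1-\rho))$. By (\ref{d0}),
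\begin{equation}\label{e}
\max_ie_i\lesssim\varepsilon,\qquad\|{\bf e}\|\lesssim\varepsilon\sqrt\Lambda .
\end{equation}
Write $T_i=h_i+\tau_i\zeta_i$ with $\tau_i:=\sigma_i(\rho_i)/\sigma_i$. The $\zeta_i$ are independent and standardized, with bounded eighth moments. By Lemma~\ref{orders}(c),
\begin{equation}\label{tau}
\tau_i^2=1+\gamma_ih_i+O(\varepsilon^2h_i^2),\qquad|\tau_i-1|\lesssim\varepsilon|h_i|,\qquad|\gamma_i|\lesssim\varepsilon_i.
\end{equation}
Let $H:=(\hat\rho-\rho)/\delta_0$ and $\eta_i:=(\hat\rho-\rho)/\sigma_i=He_i/\varepsilon_i$. Since $H=O_{\rm P}(1)$, we may work on an event where $|H|$ is bounded by a large constant. There, $v_i$ and $N_i$ vary by a factor $1+O(\varepsilon)$ between $\rho$ and $\hat\rho$. Taylor's formula and Lemma~\ref{orders}(b) give
$$r_i:=\frac{v_i}{v_i(\hat\rho)}=1-\gamma_i\eta_i+O(e_i^2),\qquad c_i:=\frac{\sigma_iv_i'(\hat\rho)}{v_i(\hat\rho)}=\gamma_i+\beta_i\eta_i+O(\varepsilon_ie_i^2),$$
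with deterministic $\beta_i=O(\varepsilon_i^2)$. Now
\begin{equation}\label{Q}
Q=\sum_i\{r_iT_i^2-c_i(T_i-\eta_i)\}-\frac{(\sum_ir_ia_iT_i)^2}{\sum_ir_ia_i^2},
\end{equation}
and the first sum equals
$$\sum_i(T_i^2-\gamma_iT_i)-\sum_i\eta_i\{\gamma_i(T_i^2-1)+\beta_iT_i\}+O\Big(\sum_ie_i^2(1+T_i^2)\Big).$$
The last sum has expectation $\lesssim\varepsilon^2\Lambda$. The middle sum is $H$ times a linear combination of the $T_i^2-1$ and the $T_i$, with deterministic coefficients $O(e_i)$. That combination has mean $O(\sum_ie_i(|h_i|+h_i^2))$. By independence its variance is $\lesssim\sum_ie_i^2(1+h_i^4)$. By (\ref{e}) it is $O_{\rm P}(\varepsilon\Lambda)$. Furthermore,
\begin{align*}
\sum_i(T_i^2-\gamma_iT_i)-\|\hb+\zetab\|^2={}&\sum_i\{2h_i(\tau_i-1)-\gamma_i\tau_i\}\zeta_i+\sum_i(\tau_i^2-1)(\zeta_i^2-1)\\
&+\sum_i(\tau_i^2-1-\gamma_ih_i).
\end{align*}
By (\ref{tau}), the two centred sums have standard deviations $\lesssim\varepsilon\Lambda$, and the last sum is $O(\varepsilon^2\Lambda)$. The cancellation in that last sum is the purpose of the correction term in $Q$.

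In the fraction in (\ref{Q}), the denominator is $1+O(\varepsilon)$. Also
$$\sum_ir_ia_iT_i-\ab\tr(\hb+\zetab)=O\Big(\sum_ie_ia_i|T_i|\Big)+\sum_ia_i(\tau_i-1)\zeta_i=O_{\rm P}(\varepsilon\sqrt\Lambda),$$
and $\ab\tr(\hb+\zetab)=O_{\rm P}(\sqrt\Lambda)$. Altogether,
$$Q=\|\Pib(\hb+\zetab)\|^2+O_{\rm P}(\varepsilon\Lambda).$$

\smallskip
\emph{Step 3: Gaussian coupling.} If $N_i(\rho_i)\geq N_i/2$, Proposition~\ref{main}(i) gives $d_{\rm TV}(\zeta_i,\Nc(0,1))\lesssim\varepsilon$. Otherwise $\varepsilon|h_i|\gtrsim1$, by Lemma~\ref{orders}(c). So there are independent pairs $(\zeta_i,Y_i)$, with $Y_i$ standard normal, such that $\Pp(\zeta_i\neq Y_i)\lesssim\varepsilon(1+h_i^2)$. The variables $\zeta_i-Y_i$ and $\zeta_i^2-Y_i^2$ are centred. By the Cauchy--Schwarz inequality their variances are $\lesssim\sqrt\varepsilon(1+|h_i|)$. Therefore
\begin{align*}
\|\Pib(\hb+\zetab)\|^2-\|\Pib(\hb+\Yb)\|^2={}&2(\Pib\hb)\tr(\zetab-\Yb)+\sum_i(\zeta_i^2-Y_i^2)\\
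&-\ab\tr(\zetab-\Yb)\,\ab\tr(\zetab+\Yb)
\end{align*}
is $O_{\rm P}(\varepsilon^{1/4}\Lambda)$. Thus $Q$ differs from a $\chi^2_{m-1}(\lambda)$ variable by $o_{\rm P}(\sqrt m+\lambda)$.

It suffices to conclude along subsequences on which $\lambda/\sqrt m$ converges in $[0,\infty]$ and $m$ is constant or diverges. If $\lambda/\sqrt m\to\infty$, both $\E\,\phi_{\rm Hom}$ and $\pi_{m-1}(\lambda)$ tend to one. Otherwise $(\chi^2_{m-1}(\lambda)-m)/\sqrt m$ has a continuous limit law, and an error $o_{\rm P}(\sqrt m)$ is negligible. \cqfd

\medskip

\noindent{\bf Proof of Proposition \ref{multi}(ii).} We keep the notation above, now with base point $\rho:=\rho_0$. The assumptions and Lemma~\ref{orders}(b) give
\begin{equation}\label{int}
\max_i\sigma_i/\{\rho(1-\rho)\}\to0 .
\end{equation}
We may assume that $\lambda_0/\sqrt m\to\ell\in(0,\infty)$ and that $m$ is constant or diverges. Fix $\eta\in(0,1)$ and $c>0$, and put $\lambda_1:=(1+\eta)\lambda_0$. Draw the locations independently and uniformly. Set $\rho_i=\rho+\sigma_ih_i$, with $\hb$ drawn independently of the locations as follows.
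\begin{itemize}
\item If $m$ is constant, $\hb$ is uniform on the sphere of radius $\sqrt{\lambda_1}$ in $\ab^\perp$.
\item If $m\to\infty$, the $h_i$ are i.i.d. They equal $\pm c$ with probability $p/2$ each and $0$ otherwise, where $p:=\lambda_1/(mc^2)$. Such three-point priors are standard in Gaussian models (Ingster and Suslina 2003).
\end{itemize}
The $h_i$ are bounded, so eventually $\rho_i\in(0,1)$ by (\ref{int}). In both cases $\|\hb\|^2/\lambda_1$ and $\|\Pib\hb\|^2/\lambda_1$ tend to one in probability. Apply (\ref{root}) with $\rho_i$ in place of $U_i$. Then $y_i=1+O(\varepsilon)$ and $\Psi/\sum_iw_i=O_{\rm P}(s)$, so $\rho_*-\rho=O_{\rm P}(s)$. By Lemma~\ref{orders}(c), $v_i(\rho_*)/v_i$ and $N_i(\rho_*)/N_i$ tend to one in probability, uniformly in $i$. Hence the prior probability of $\mathcal A$ tends to one, and it is enough to bound the average power of $\phi$.

Let $m$ be constant. By Proposition~\ref{main}(i) and (\ref{psi}), the sufficient vector $(Z_i-g_i(\kappa_0))_{i\leq m}$ is within $o(1)$ in total variation of $\Yb\sim\Nc(\hb,{\bf I})$, uniformly over bounded $\hb$. In this Gaussian model, the likelihood ratio of the mixture increases with $\|\Pib\Yb\|$. So the average power is at most $\pi_{m-1}(\lambda_1)+o(1)$. Letting $\eta\to0$ finishes this case.

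Let $m\to\infty$. Denote by $\mathcal L_{i,h}$ the likelihood ratio of $\rho+\sigma_ih$ to $\rho$ in the concentration model of sample $i$. The likelihood ratio of the mixture is $\prod_i(1+pV_i)$, where the $V_i:=(\mathcal L_{i,c}+\mathcal L_{i,-c})/2-1$ are independent and centred under the null. Proposition~\ref{main}(ii) applies along any sequence of indices $i$. Hence, uniformly in $i$, $V_i$ converges in law to $e^{-c^2/2}\cosh(cY)-1$ with $Y$ standard normal. This limit has variance $\cosh(c^2)-1$.

We check that the third moments of the $V_i$ are bounded. Fix $h=\pm c$ and drop the index $i$. Let $\kappa_h$ correspond to $\rho+\sigma h$, and put $x_h:=\log(\kappa_h/\kappa_0)$. We have $\partial_\rho\log\kappa=B/(2\rho D)\asymp1/\{\rho(1-\rho)\}$. So (\ref{int}) and Lemma~\ref{orders}(a) give $x_h\to0$ and $x_{4h}/x_h\to4$. By (\ref{LR}) and (\ref{ML}),
$$R\,\partial_R\log\mathcal L_h=F(\log(\kappa_0R)+x_h)-F(\log(\kappa_0R)),\qquad F(x):=\sum_l\frac{2e^{2x}}{e^{2x}+j_l^2}.$$
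Termwise differentiation gives $F'>0$ and $|F''|\leq2F'$. Hence $\partial_R\log\mathcal L_{4h}=(4+o(1))\,\partial_R\log\mathcal L_h$, uniformly in $R$. Eventually, then, $\mathcal L_h$ and $\mathcal L_{4h}/\mathcal L_h^3$ are monotone in $R$ in the same direction. By Proposition~\ref{main}(ii), there are a constant $C_1$ and points $R_0$ at which $|\log\mathcal L_h|$ and $|\log\mathcal L_{4h}|$ are at most $C_1$. On one side of $R_0$ we have $\mathcal L_h\leq e^{C_1}$, and on the other $\mathcal L_h^3\leq e^{4C_1}\mathcal L_{4h}$. Thus $\E\mathcal L_h^3\leq e^{3C_1}+e^{4C_1}$.

It follows that $\Var\,V_i\to\cosh(c^2)-1$ uniformly in $i$. Since $p$ is of order $m^{-1/2}$, Lyapunov's theorem gives
$$\sum_i\log(1+pV_i)=p\sum_iV_i-\frac{p^2}2\sum_iV_i^2+o_{\rm P}(1)\stackrel{\mathcal D}\to\Nc(-\tau^2/2,\tau^2),$$
where $\tau^2=(1+\eta)^2\ell^2\{\cosh(c^2)-1\}/c^4$. By the Neyman--Pearson lemma and Le Cam's third lemma, the average power is at most $\Phi(\tau-z_\alpha)+o(1)$. As $c,\eta\to0$, this bound tends to $\Phi(\ell/\sqrt2-z_\alpha)$, which is the limit of $\pi_{m-1}(\lambda_0)$. \cqfd

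\section*{References}
\begin{description}\small
\item Cacoullos, T., Papathanasiou, V. and Utev, S. A. (1994). Variational inequalities with examples and an application to the central limit theorem. \emph{Ann. Probab.} 22, 1607--1618.
\item Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143, 1--40.
\item Cutting, C., Paindaveine, D. and Verdebout, T. (2017a). Testing uniformity on high-dimensional spheres against monotone rotationally symmetric alternatives. \emph{Ann. Statist.} 45, 1024--1058. arXiv:1502.02120.
\item Cutting, C., Paindaveine, D. and Verdebout, T. (2017b). Tests of concentration for low-dimensional and high-dimensional directional data. In \emph{Big and Complex Data Analysis}. Springer.
\item Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
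\item Jabbar, Z., Jiang, Y. and Popov, A. A. (2026). Unbiased estimation of squared concentration in the Fisher-von Mises-Langevin distribution and the impossibility of unbiased concentration. arXiv:2606.04267.
\item Ley, C. and Verdebout, T. (2014). Local powers of optimal one-sample and multi-sample tests for the concentration of Fisher-von Mises-Langevin distributions. \emph{Int. Stat. Rev.} 82, 440--456. arXiv:1303.3738.
\item Mardia, K. V. and Jupp, P. E. (2000). \emph{Directional Statistics}. Wiley.
\item Paindaveine, D. and Verdebout, T. (2020). Detecting the direction of a signal on high-dimensional spheres: non-null and Le Cam optimality results. \emph{Probab. Theory Related Fields} 176, 1165--1216.
\item Park, J. (2017). Testing homogeneity of proportions from sparse binomial data with a large number of groups. arXiv:1712.03317.
\item Schou, G. (1978). Estimation of the concentration parameter in von Mises--Fisher distributions. \emph{Biometrika} 65, 369--377.
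\item Stein, C. (1986). \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics.
\item Watamori, Y. and Jupp, P. E. (2005). Improved likelihood ratio and score tests on concentration parameters of von Mises--Fisher distributions. \emph{Statist. Probab. Lett.} 72, 93--102.
\item Watson, G. N. (1944). \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed. Cambridge University Press.
\item Zelterman, D. (1987). Goodness-of-fit tests for large sparse multinomial distributions. \emph{J. Amer. Statist. Assoc.} 82, 624--629.
\end{description}

\end{document}
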